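# A short proof of the regret bound for UCB-V

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCB-V is an upper confidence bound algorithm for stochastic bandits that adapts to the variances of the arms. Audibert, Munos and Szepesvári showed that its expected regret is logarithmic, with a coefficient governed by the variances of the suboptimal arms. We give a short, self-contained proof of their theorem. A deterministic inequality bounds the shortfall of the optimal arm's index by a single martingale, and Wald's identity then bounds the sampling times. The argument needs no Bernstein inequality, no concentration of the empirical variance, no peeling and no union bound. It lowers the numerical constant of the theorem from 10 to 6.6 and also covers the critical exploration function $\log t$. A variant covers every tuning that the known lower bounds do not exclude.

*Key words:* multi-armed bandits, variance estimates, expected regret, mixture martingale, Wald's identity

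## 1. Introduction and notations

In a stochastic bandit problem a player repeatedly chooses one of $K\ge2$ arms and collects a random reward. The reward distributions are unknown, so some pulls must be spent on arms that look inferior. An arm whose rewards vary little can be judged from few samples, and a good policy should profit from this.

Formally, the $i$-th pull of arm $k$ yields $X_{k,i}\in[0,b]$. All the rewards are independent, and those of arm $k$ have a common distribution with mean $\mu_k$ and variance $\sigma_k^2$. Fix an arm $k^*$ with the largest mean $\mu^*$, let $\Delta_k=\mu^*-\mu_k$, and let $T_k(n)$ count the pulls of arm $k$ in the first $n$ rounds. The *expected regret* is $\mathbb E[R_n]$, where
$$R_n=\sum_{k=1}^K\Delta_kT_k(n).$$

Lai and Robbins [11] identified $\log n$ as the best possible growth rate of the expected regret. Auer et al. [3] obtained a finite-time bound of order $\sum_{k:\Delta_k>0}(b^2/\Delta_k)\log n$. Audibert, Munos and Szepesvári [2] replaced $b^2$ by the variances, using the policy UCB-V, which has two parameters $\zeta$ and $c$ (see Section 3). Their main result [2, Theorem 4] states that for $c=1$ and every $\zeta>1$ there is a constant $c_\zeta$, depending only on $\zeta$, such that
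$$\mathbb E[R_n]\le c_\zeta\sum_{k:\Delta_k>0}\Big(\frac{\sigma_k^2}{\Delta_k}+2b\Big)\log n\qquad\text{for all }n\ge2,\tag{1}$$
and that one may take $c_{1.2}=10$.

Their proof estimates the probability that an index is misleading. For the optimal arm, maximal Bennett inequalities for the mean and the variance are combined into an empirical Bernstein inequality. This is made uniform in the sample size by peeling, that is, by a union bound over a geometric grid. For a suboptimal arm, two further Bernstein bounds are summed over sample sizes and rounds. The constant 10 requires a separate computation. Splitting the regret according to such events remains the usual method; see Cappé et al. [4] and, for a recent relative of UCB-V, Izri et al. [10].

The empirical Bernstein step has since received other treatments. Maurer and Pontil [13] gave one, and Ming et al. [14] recently gave a short proof of a sharp bound for the related empirical likelihood statistic. Both results concern a fixed sample size. A plain union bound over sample sizes and rounds then leaves $\sum_{t\le n}t^{1-\zeta}$, which is $O(\log n)$ only for $\zeta\ge2$. The work closest to ours is that of Orabona [15] and Orabona and Jun [16], who derive time-uniform empirical Bernstein inequalities from the wealth of a betting strategy. There, uniformity costs an additional term in the confidence parameter, which grows with the sample. These results would replace only the part of the proof of (1) that concerns the optimal arm.

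Our first contribution is a proof of (1) with $c_\zeta=3(\zeta+1)$. It has three short steps.

- At time $t$, the optimal arm's index is at least $\mu^*-2bZ/t$, where $Z$ is the maximum of one nonnegative martingale. This is a calculus fact (Theorem 1).
- Consequently, a random walk with positive drift, built from the rewards of arm $k$, is still low after $T_k(n)$ steps (Theorem 2).
- Taking expectations gives the regret bound (Theorem 3). Probability enters only here.

Our second contribution, which is not needed for (1), extends the bound to all $\zeta\ge1$ and $c\zeta\ge1/3$ (Theorem 4). This includes the tuning $\zeta=1$, $c=1/3$, which [2] singles out as natural but for which it proves no upper bound.

Several ingredients are borrowed. The martingale is a universal portfolio in the sense of Cover [5] and an instance of the method of mixtures of Robbins [17]. The product inside it appears in the bandit analysis of Honda and Takemura [9]. Bounding that product at a well-chosen bet by a second-order expansion follows [15, 16]. Charging the size of the optimal arm's shortfall is an idea from the analysis of MOSS [1], [12, Chapter 9]. Looking at the last pull of an arm is standard [18, Section 1.3], as is the use of Wald's identity for boundary crossing [20]. To our knowledge, the additive remainder in Theorem 1 and the resulting proof of (1) are new.

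## 2. Notation and two classical facts

We write $u\wedge v=\min(u,v)$. Logarithms are natural, and an empty product equals 1. Ties between arms may be broken by any rule based on past observations and independent randomization.

*Wald's identity* [20]. For a bounded measurable function $g$,
$$\mathbb E\Big[\sum_{i=1}^{T_k(n)}g(X_{k,i})\Big]=\mathbb E[T_k(n)]\;\mathbb E[g(X_{k,1})].\tag{2}$$
Indeed, the event $\{T_k(n)\ge i\}$ is decided without seeing $X_{k,i}$, so it is independent of $X_{k,i}$.

*The maximal inequality* of Ville [19] and Doob [6]. If $(M_s)$ is a nonnegative supermartingale with constant initial value $M_0$, then
$$\mathbb P\Big(\max_{0\le s\le n}M_s\ge z\Big)\le M_0/z\qquad(z>0).\tag{3}$$

## 3. The UCB-V algorithm

### 3.1. The algorithm

Let
$$\overline X_{k,s}=\frac1s\sum_{i=1}^sX_{k,i},\qquad V_{k,s}=\frac1s\sum_{i=1}^s(X_{k,i}-\overline X_{k,s})^2 .$$
Given $\zeta,c>0$, the *index* of arm $k$ at time $t$ after $s\ge1$ pulls is
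$$B_{k,s,t}=\overline X_{k,s}+\sqrt{\frac{2V_{k,s}\,\zeta\log t}{s}}+\frac{3bc\,\zeta\log t}{s},$$
and $B_{k,0,t}=+\infty$.

> **UCB-V policy** [2]. In round $t$, pull an arm $k$ for which $B_{k,T_k(t-1),t}$ is largest.

Dividing the rewards by $b$ divides every index by $b$, and does the same to both sides of each regret bound in this paper. **We therefore take $b=1$**, except when stating regret bounds.

The analysis rests on the following deterministic form of the empirical Bernstein inequality.

**Theorem 1.** *Let $s\ge1$ and let $\mu,X_1,\dots,X_s$ be any numbers in $[0,1]$. Put $\overline X=\frac1s\sum_iX_i$, $V=\frac1s\sum_i(X_i-\overline X)^2$ and*
$$W=\int_0^1\prod_{i=1}^s\big(1+\lambda(\mu-X_i)\big)\,d\lambda .$$
*Then, for every $x\ge0$,*
$$\mu\le\overline X+\sqrt{\frac{2Vx}{s}}+\frac{2x}{s}+2e^{-x}W .$$

*Proof.* See Section A.1.

### 3.2. A pathwise bound for the sampling times of suboptimal arms

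The next result is also deterministic: it holds for each realization of the rewards.

**Theorem 2.** *Let $n\ge2$, and suppose that $Z\ge1$ satisfies*
$$B_{k^*,s,t}\ge\mu^*-2Z/t\qquad\text{for all }0\le s<t\le n.\tag{4}$$
*Then, for every arm $k$ and every $a>0$,*
$$\sum_{i=1}^{T_k(n)}\Big(\mu^*-X_{k,i}-\frac{(X_{k,i}-\mu_k)^2}{2a}\Big)\le(a+3c)\,\zeta\log n+(3Z\wedge n).\tag{5}$$

*Proof.* Each summand is at most 1, so we may assume that $s=T_k(n)-1\ge1$. Let $t$ be the last round up to $n$ in which arm $k$ is pulled, so that $s<t\le n$. Arm $k$ has the largest index in that round, hence $B_{k,s,t}\ge\mu^*-2Z/t$ by (4). Also $B_{k,s,t}\ge0\ge\mu^*-1$. Thus
$$s\mu^*\le sB_{k,s,t}+\big(2Z\wedge(n-1)\big).$$
Put $L=\zeta\log n$ and $Q=\sum_{i\le s}(X_{k,i}-\mu_k)^2$. Since $sV_{k,s}\le Q$ and $\sqrt{2QL}\le Q/(2a)+aL$,
$$sB_{k,s,t}\le\sum_{i\le s}X_{k,i}+\frac{Q}{2a}+(a+3c)L .$$
So the first $s$ summands in (5) total at most $(a+3c)L+(2Z\wedge(n-1))$. The last summand adds at most 1, and $2Z+1\le3Z$. □

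## 4. The expected regret of UCB-V

### 4.1. Upper bound on the expected regret

We can now prove the main result.

**Theorem 3.** *Let $\zeta\ge1$ and $c\zeta\ge2/3$. For all $n\ge2$,*
$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(\frac{2\zeta\sigma_k^2}{\Delta_k}+6(c\zeta+1)\,b\Big)\log n .$$
*In particular, for $c=1$ and every $\zeta\ge1$, inequality (1) holds with $c_\zeta=3(\zeta+1)$. For $\zeta=1.2$ this constant is $6.6$.*

*Proof.* Let
$$W_s=\int_0^1\prod_{i=1}^s\big(1+\lambda(\mu^*-X_{k^*,i})\big)\,d\lambda,\qquad Z=\max_{0\le s\le n}W_s .$$
Then $Z\ge W_0=1$. Since $\zeta\ge1$ and $3c\zeta\ge2$, Theorem 1 with $x=\log t$ gives (4). Hence (5) holds.

For each $\lambda$ the factors of the product are independent, nonnegative and of mean 1, so $(W_s)$ is a nonnegative martingale. By (3),
$$\mathbb E[3Z\wedge n]\le\int_0^n\Big(1\wedge\frac3u\Big)\,du\le3\log n,\tag{6}$$
because the integral equals $2$ for $n=2$ and $3+3\log(n/3)$ for $n\ge3$.

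Fix a suboptimal arm $k$ and $a>\sigma_k^2/\Delta_k$. The summands in (5) have mean $\Delta_k-\sigma_k^2/(2a)\ge\Delta_k/2$. Taking expectations in (5) and using (2) and (6), we get
$$\tfrac12\Delta_k\,\mathbb E[T_k(n)]\le\big((a+3c)\zeta+3\big)\log n .$$
Let $a$ decrease to $\sigma_k^2/\Delta_k$, and sum over $k$. □

**Remark 1.** The computation of the constant 10 in [2] uses $24/(91^{0.2}\log91)\approx0.21$. This quantity is in fact about $2.16$, and with that value the contributions listed there add up to more than 10. Theorem 3 shows that the constant asserted in [2] is nevertheless valid.

### 4.2. Reaching the lower limits on the parameters

Theorems 5 and 6 of [2] give problems with deterministic suboptimal arms on which UCB-V has polynomial regret if $\zeta<1$ or $c\zeta<1/3$. (In the first case the problem depends on $n$.) No bound of the form (1) is possible for those parameters. A variant of Theorem 1 shows that such a bound holds for all the others.

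**Theorem 4.** *Let $\zeta\ge1$ and $c\zeta\ge1/3$. For all $n\ge2$,*
$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(\frac{2\zeta\sigma_k^2}{\Delta_k}+(6c\zeta+15)\,b\Big)\log n .$$

*Proof.* See Section A.2.

For example, the index $\overline X_{k,s}+\sqrt{2V_{k,s}(\log t)/s}+b(\log t)/s$ yields an expected regret of at most $\sum_{k:\Delta_k>0}(2\sigma_k^2/\Delta_k+17b)\log n$.

## 5. Open problem

The coefficients of $b$ above were chosen to keep the proofs short. For $\zeta=1$ and $c=1/3$, what is the smallest $C$ such that
$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(\frac{2\sigma_k^2}{\Delta_k}+Cb\Big)\log n$$
for all reward distributions on $[0,b]$ and all $n\ge2$? Theorem 4 gives $C\le17$. The answer would help to measure what the closed-form index of UCB-V loses against the asymptotically optimal Kullback–Leibler policies of [7, 9].

## A. Proofs of the results

### A.1. Proof of Theorem 1

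Write
$$y_i=\mu-X_i,\qquad f(\lambda)=\prod_{i=1}^s(1+\lambda y_i),\qquad m=\mu-\overline X,\qquad d=m-\sqrt{2Vx/s}-2x/s .$$
We must show that $d\le2e^{-x}W$. Since $f\ge0$ on $[0,1]$, we may assume $d>0$, so that $m>\sqrt{2Vx/s}\ge0$. The idea is that $f$ is large at some point, and cannot get there from $f(0)=1$ without having a large integral.

Put $v=V+m$. As $V\le\frac1s\sum_iX_i^2\le\overline X$, we have $0<m\le v\le\mu\le1$. Moreover,
$$m^2=m\big(d+\sqrt{2Vx/s}+2x/s\big)\ge md+2vx/s.\tag{7}$$

Let $\lambda_0=m/v$ and $\rho=(V+m^2)/v$, both of which lie in $(0,1]$. For $u\ge\rho-1$,
$$\log(1+u)=u-\int_0^u\frac{w}{1+w}\,dw\ge u-\frac{u^2}{2\rho}.\tag{8}$$
This applies to $u=\lambda_0y_i$, because $y_i\ge m-1$ and $\lambda_0(m-1)=\rho-1$. Using $\sum_iy_i=sm$ and $\sum_iy_i^2=s(V+m^2)=s\rho v$, and then (7) and $v\le1$, we obtain
$$\log f(\lambda_0)\ge\lambda_0sm-\frac{\lambda_0^2sv}{2}=\frac{sm^2}{2v}\ge x+\frac{smd}{2}.$$

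On $[0,\lambda_0]$ all factors of $f$ are positive and $y_i/(1+\lambda y_i)\le y_i$. Hence $f'=f\sum_iy_i/(1+\lambda y_i)\le smf$, and
$$sm\int_0^{\lambda_0}f(\lambda)\,d\lambda\ \ge\ f(\lambda_0)-1\ \ge\ e^x\Big(1+\frac{smd}{2}\Big)-1\ \ge\ e^x\,\frac{smd}{2}.\tag{9}$$
The integral is at most $W$, so $d\le2e^{-x}W$. □

### A.2. Proof of Theorem 4

Keep $y_i$, $f$ and $m$ as in Section A.1. Let $\Lambda=2\wedge(1-\mu)^{-1}$, with $\Lambda=2$ if $\mu=1$. The factors of $f$ are nonnegative on $[0,\Lambda]$. Set
$$W'=\int_0^\Lambda f(\lambda)\,d\lambda+\frac12\exp\Big(2\sum_{i=1}^sy_i-\frac s2\Big),\qquad d=m-\sqrt{2Vx/s}-x/s .$$

**Claim.** *For every $x\ge0$, $d\le2e^{-x}W'$.*

*Proof.* Assume $d>0$, so that $sm>x$. If $m\ge1/2$, then $2sm-s/2\ge sm>x$, and so $2e^{-x}W'\ge1\ge d$.

Now let $m<1/2$. The function $\varphi(r)=\sqrt{2Vr}+r$ is increasing and concave, and $\varphi(0)=0$. Define $\kappa\in(x/s,m]$ by $\varphi(\kappa)=m$. Concavity gives $\varphi(x/s)\ge mx/(s\kappa)$, that is, $\kappa-x/s\ge\kappa d/m$. Since $V\le1/4$ and $\kappa\le1/2$, we also have $m^2=\kappa(\sqrt{2V}+\sqrt\kappa)^2\le2\kappa$. Therefore
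$$s\kappa\ge x+smd/2 .$$

Put $\gamma=2\kappa/(m+\kappa)\in(0,1]$ and $\lambda_0=\gamma/(1-\gamma m)$. Then $\lambda_0\le1/(1-m)\le\Lambda$, and
$$1+\lambda_0y_i=\frac{1+\gamma(\overline X-X_i)}{1-\gamma m}\ge e^{\gamma m}\big(1+\gamma(\overline X-X_i)\big).$$
If $V=0$, then $\gamma=1$, $\kappa=m$ and every $X_i$ equals $\overline X$, so $\log f(\lambda_0)\ge s\kappa$. If $V>0$, then $V=(m-\kappa)^2/(2\kappa)$ and $1-\gamma=\gamma(m-\kappa)/(2\kappa)>0$. Inequality (8), which is valid for any $\rho\in(0,1]$, gives with $\rho=1-\gamma$
$$\frac1s\log f(\lambda_0)\ge\gamma m-\frac{\gamma^2V}{2(1-\gamma)}=\gamma m-\frac{\gamma(m-\kappa)}2=\kappa .$$
In both cases the factors of $f$ are positive on $[0,\lambda_0]$ and $\log f(\lambda_0)\ge x+smd/2$. So (9) holds, and the integral in it is at most $W'$. □

Let $W'_s$ be the value of $W'$ for $\mu=\mu^*$ and the first $s$ rewards of arm $k^*$. Hoeffding's lemma [8] states that $\mathbb E[e^{\theta(\mathbb EX-X)}]\le e^{\theta^2/8}$ for $X\in[0,1]$ and real $\theta$. Taking $\theta=2$ shows that $(W'_s)$ is a nonnegative supermartingale, with $W'_0=\Lambda+1/2\in[1,5/2]$.

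Put $Z=\max_{0\le s\le n}W'_s\ge1$. Since $\zeta\ge1$ and $3c\zeta\ge1$, the claim with $x=\log t$ gives (4), and hence (5). By (3) and the bound on the integral in (6), $\mathbb E[3Z\wedge n]\le\frac52\cdot3\log n$. Taking expectations in (5) as before gives, for $\Delta_k>0$ and $a>\sigma_k^2/\Delta_k$,
$$\tfrac12\Delta_k\,\mathbb E[T_k(n)]\le\Big((a+3c)\zeta+\frac{15}2\Big)\log n .$$
Let $a$ decrease to $\sigma_k^2/\Delta_k$, and sum over $k$. □
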